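\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Ac}{\mathcal{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Hegselmann-Krause model on friendly networks]{The exact convergence exponent of the Hegselmann-Krause model on friendly networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93A14, 39A60, 91D30}
\keywords{Hegselmann-Krause model, social network, energy, convergence time}

\begin{abstract}
We consider the $n$-agent Hegselmann-Krause model on a social network that may change over time, provided that agents who interact are still acquainted in the next step. For fixed $0<\epsilon<1$, we show that the maximal number of steps in which two agents at distance at least $\epsilon$ interact is $n^{7/2+o(1)}$ in every dimension. The upper bound also applies to the freezing time of the classical model. The lower bound holds already on the line, but uses a changing network.
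\end{abstract}
\maketitle

\section{Introduction}

In the Hegselmann-Krause model \cite{K97,HK02}, or HK-model, each of $n$ agents holds an opinion $\x_t(i)\in\mathbb{R}^d$, and repeatedly replaces it by the mean of the opinions within distance $1$ of its own. On a social network, two agents must also know each other in order to interact. Following Bhattacharyya and Shiragur \cite{BS15}, we let the network evolve arbitrarily, subject to the rule that agents who interact in one step still know each other in the next.

Formally, let $G_t$ be the undirected graph of interactions at time $t$, with a loop at every vertex. Write $i\sim_t j$ for adjacency and $d_t(i)$ for the number of neighbours of $i$, including $i$. We call $(\x_t,G_t)_{t\geq0}$ a \emph{friendly system} if
\begin{equation}\label{eq:update}
\x_{t+1}(i)=\frac{1}{d_t(i)}\sum_{j\sim_t i}\x_t(j)
\end{equation}
and the following two conditions hold.
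\begin{itemize}
\item[(F1)] If $i\sim_t j$, then $\|\x_t(i)-\x_t(j)\|\leq1$.
\item[(F2)] If $i\sim_t j$ and $\|\x_{t+1}(i)-\x_{t+1}(j)\|\leq1$, then $i\sim_{t+1}j$.
\end{itemize}
All norms are Euclidean unless otherwise indicated. The classical model is friendly, and so is the model on any fixed network. Without a condition such as (F2), averaging on changing graphs can be exponentially slow \cite{OT09}.

A friendly system need not come to a halt. Its speed is therefore measured by the number of \emph{$\epsilon$-non-trivial} steps, that is, times $t$ at which $G_t$ has an edge of length at least $\epsilon$. Let $N_d(n,\epsilon)$ be the maximum of this number over all friendly systems of $n$ agents in $\mathbb{R}^d$. The maximal freezing time $T_d(n)$ of the classical model satisfies
\begin{equation}\label{eq:classical}
T_d(n)\leq N_d(n,1/2)+n.
\end{equation}
Indeed, if all edges are shorter than $1/2$ in that model, then every component is complete, so either the system is frozen or two opinions merge.

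The first polynomial bound on $T_d(n)$ for general $d$ was given in \cite{BBCN13} and improved in \cite{EB15}. Martinsson \cite{M16} obtained $T_d(n)=O(n^4)$ by combining the energy function of \cite{RMF08} with a spectral gap estimate. Condition (F2) is what keeps this energy monotone, and it was shown in \cite{BS15} that $N_d(n,\epsilon)=O(n^5/\epsilon^2)$. On the line, $T_1(n)=O(n^3)$ by \cite{BBCN13,MT13}. Ye and Goel \cite{YG26} recently matched this by refining the dumbbell of Wedin and Hegarty \cite{WH15}, and conjectured that the cubic bound persists in higher dimensions. For $N_d(n,1/2)$, these results leave the exponent between $3$ and $5$.

In this paper we determine the exponent.

\begin{theorem}\label{thm:upper}
For all $d$, $n$ and $0<\epsilon<1$ we have $N_d(n,\epsilon)=O(n^{7/2}/\epsilon^2)$, with an absolute implicit constant.
\end{theorem}

By \eqref{eq:classical}, this contains the bound $T_d(n)=O(n^{7/2})$. Our main result is that the exponent is attained by friendly systems, even in one dimension.

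\begin{theorem}\label{thm:lower}
For every fixed $0<\epsilon<1$ we have $N_1(n,\epsilon)\geq n^{7/2-o(1)}$.
\end{theorem}

The construction starts from the idea in \cite{WH15,YG26} of two heavy clusters that are slowly drawn together by a light chain. To go beyond $n^3$, we use a hierarchy of heavier clusters to pull the dumbbell apart again, and we recycle the chain after each use. This requires a changing network, so Theorem \ref{thm:lower} does not decide the conjecture of Ye and Goel.

\section{Proof of Theorem \ref{thm:upper}}

Place a unit ball around each initial opinion. As long as two balls intersect, replace them by a ball that contains both and whose radius is the sum of theirs. The agents in different final balls never interact. As $n^{7/2}$ is superadditive, we may therefore assume that all opinions stay in the ball $\mathbb{B}$ of radius $n$ around the origin.

For a given time $t$, let $v_i=\x_{t+1}(i)-\x_t(i)$ and $y_i=\x_t(i)+v_i/2$, and put
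\[
e_{ij}=\x_t(i)-\x_t(j),\quad e'_{ij}=\x_{t+1}(i)-\x_{t+1}(j),\quad b_{ij}=y_i-y_j,\quad s_{ij}=v_i+v_j.
\]
Unmarked sums run over all ordered pairs $i\sim_t j$, including loops. For such pairs we have $\|e_{ij}\|\leq1$, $\|b_{ij}\|\leq2$ and $\|e'_{ij}\|\leq3$. The update rule says that, for every $i$,
\begin{equation}\label{eq:balance}
\sum_{j\sim_t i}(2b_{ij}+s_{ij})=0.
\end{equation}
Since $\|e_{ij}\|^2-\|e'_{ij}\|^2=2b_{ij}\cdot s_{ij}-4b_{ij}\cdot v_i$ and $2b_{ij}+2v_i=s_{ij}+2e'_{ij}$, it follows that, for any real numbers $\phi_i$,
\begin{equation}\label{eq:weighted}
\sum\phi_i\left(\|e_{ij}\|^2-\|e'_{ij}\|^2\right)=\sum\phi_i\|s_{ij}\|^2+\sum(\phi_i-\phi_j)\,s_{ij}\cdot e'_{ij}.
\end{equation}
Let $\Ac_t=\sum\|e_{ij}\|^2$ be the active energy of \cite{M16}, and let $Q_t=\sum\|s_{ij}\|^2$. Taking $\phi_i=1$, and considering the loops, we get
\begin{equation}\label{eq:decrement}
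\sum\|e'_{ij}\|^2=\Ac_t-Q_t,\qquad Q_t\geq4\sum_{i=1}^n\|v_i\|^2.
\end{equation}

We will keep track of where the energy is located. Let $\mu_t$ be the measure that, for each ordered pair $i\sim_t j$, has mass $1-\|e_{ij}\|^2$ at the midpoint of $\x_t(i)$ and $\x_t(j)$. Write $z_{ij}=(y_i+y_j)/2$. This midpoint is then $z_{ij}-s_{ij}/4$, and it moves to $z_{ij}+s_{ij}/4$. By (F1) and (F2),
\[
\mu_{t+1}=\sum\left(1-\|e'_{ij}\|^2\right)\delta_{z_{ij}+s_{ij}/4}+\nu_t,
\]
where $\nu_t$ is a non-negative measure of total mass $|\nu_t|\geq\sum(\|e'_{ij}\|^2-1)_+$. The total mass of $\mu_t$ thus increases by $\Delta_t=Q_t+|\nu_t|$, and so $\sum_t\Delta_t\leq n^2$.

For a smooth convex function $f$, define
\[
\Gamma_t(f)=\sum b_{ij}\cdot\left(\nabla f(y_i)-\nabla f(y_j)\right)\geq0.
\]

\begin{proposition}\label{prop:local}
Let $f$ be smooth and convex. Suppose that, on $\mathbb{B}$, we have $|f|\leq3n$ and the gradient and Hessian of $f$ have operator norm at most $1$. Then
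\[
\int f\,d\mu_{t+1}-\int f\,d\mu_t\leq-\tfrac14\Gamma_t(f)+O\left(n\Delta_t+\sqrt{\Ac_t\Delta_t}\right).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:decrement} and Cauchy-Schwarz, $\sum(\|e_{ij}\|+\|e'_{ij}\|+\|b_{ij}\|)\|s_{ij}\|=O(\sqrt{\Ac_t\Delta_t})$. Up to the permitted error, Taylor expansion therefore shows that the left-hand side equals
\[
\tfrac12\sum s_{ij}\cdot\nabla f(y_i)+\sum\left(\|e_{ij}\|^2-\|e'_{ij}\|^2\right)f(z_{ij}).
\]
The first term is $-\Gamma_t(f)/2$ by \eqref{eq:balance}. In the second, write $f(z_{ij})=\frac12(f(y_i)+f(y_j))-\kappa_{ij}$. By \eqref{eq:weighted}, the contribution from $\frac12(f(y_i)+f(y_j))$ is within the permitted error. Convexity gives
\[
0\leq\kappa_{ij}\leq\tfrac14\,b_{ij}\cdot\left(\nabla f(y_i)-\nabla f(y_j)\right)\leq1,
\]
so what remains is at most $\sum\kappa_{ij}\|e'_{ij}\|^2\leq\Gamma_t(f)/4+|\nu_t|$.
\end{proof}

Let $g$ be a standard Gaussian vector in $\mathbb{R}^d$. Put $\psi(u)=\sqrt{1+u^2}$ and $\Psi(z)=\mathbb{E}\,\psi(g\cdot z)$.

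\begin{proposition}\label{prop:sums}
We have $\sum_t\Ac_t=O(n^4)$ and $\sum_t\Gamma_t(\Psi*\mu_t)=O(n^5)$.
\end{proposition}
\begin{proof}
Take $f(z)=\|z\|^2/(2n)$. As $e_{ij}=b_{ij}-(v_i-v_j)/2$, we have $\Ac_t\leq2n\Gamma_t(f)+nQ_t$. Summing Proposition \ref{prop:local} over $t<T$, we see that $\Sigma=\sum_{t<T}\Ac_t$ satisfies $\Sigma=O(n^4+n^2\sqrt\Sigma)$. This proves the first claim. It also shows that the error terms in Proposition \ref{prop:local} add up to $O(n^3)$.

Next, apply that proposition at time $t$ to $f_t=\Psi*(\mu_t+\mu_{t+1})/(2n^2)$. The left-hand side is $(\Phi_{t+1}-\Phi_t)/(2n^2)$, where
\[
\Phi_t=\iint\Psi(z-z')\,d\mu_t(z)\,d\mu_t(z')\in[0,3n^5].
\]
Hence $\sum_t\Gamma_t(f_t)=O(n^3)$, and the second claim follows since $\Gamma_t(\Psi*\mu_{t+1})\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\eta=\epsilon/2$. All but $O(n^{7/2}/\epsilon^2)$ times $t$ satisfy
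\[
Q_t\leq\frac{\eta^2}{120\,n^{3/2}}\qquad\text{and}\qquad\Ac_t\leq n^{3/2}.
\]
By Proposition \ref{prop:sums}, it suffices to show that $\Gamma_t(\Psi*\mu_t)=\Omega(\eta^2n^{3/2})$ for each $\epsilon$-non-trivial such $t$.

By \eqref{eq:decrement}, some edge has $\|b_{ij}\|\geq\eta$. With probability at least $0.3$, it has $|g\cdot b_{ij}|\geq\eta$. By Markov's inequality, with probability at least $0.1$ we have in addition that
\[
\sum(g\cdot s_{ij})^2\leq10Q_t\qquad\text{and}\qquad\sum(g\cdot e_{ij})^2\leq10\Ac_t.
\]
Consider such a $g$. Project each agent $i$ to $g\cdot y_i$, and let $J(u)$ be the total length of the projected edges that cross $u$. By \eqref{eq:balance},
\[
J(u)=-\frac12\sum_{i:\,g\cdot y_i>u}\ \sum_{j\sim_t i}g\cdot s_{ij}.
\]
We know that $J\geq\eta$ on an interval of length $\eta$. Let $I$ be the closure of the maximal interval around it on which $J\geq\eta/2$. As $J$ drops by at least $\eta/2$ within $I$, the sum of $|g\cdot s_{ij}|$ over the pairs with $g\cdot y_i\in I$ is at least $\eta$. There are thus at least $\eta^2/(10Q_t)\geq12n^{3/2}$ such pairs.

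All but $10\Ac_t$ of these pairs have $|g\cdot e_{ij}|\leq1$, and the loops show that $|g\cdot v_i|\leq1$ for all $i$. Hence the points that project to within distance $1$ of $I$ have $\mu_t$-measure at least $12n^{3/2}-11\Ac_t\geq n^{3/2}$. We conclude that
\[
\Gamma_t(\Psi*\mu_t)=2\,\mathbb{E}\iint J(u)\,\psi''(u-g\cdot z)\,d\mu_t(z)\,du=\Omega(\eta^2n^{3/2}).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We may assume that $\epsilon\geq1/2$. Let $\rho=(1-\epsilon)/1000$, fix an integer $h\geq1$, and let the integer $K$ tend to infinity. Implicit constants may depend on $\epsilon$ and $h$. Put
\[
M=K^{2h+10},\qquad S=M/K,\qquad\ell_0=M/K^8.
\]
We will construct a system on the line with at most $K^{2h+11}$ agents and $\Omega(K^{7h+22})$ $\epsilon$-non-trivial steps.

We refer to edges other than loops as \emph{bonds}. In each step we may add any bonds of length at most $1$, and a bond breaks precisely when its length exceeds $1$. If we add no bonds, the graph eventually stops changing and each component converges to a point. We always wait for this between operations, so that all components have negligible diameter.

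There are three kinds of agents.
\begin{itemize}
\item A \emph{body} is a clique of $m\geq K$ agents. We identify it with its mean opinion. Its \emph{volume} is $m^2$, and its \emph{moment} is its volume times its position.
\item There are $S$ \emph{light} agents, which always have bounded degree. Between operations, at least $S/3$ of them form a path, the \emph{coil}. The others are either \emph{dust}, which has no bonds, or \emph{waste}. A light agent that has been used becomes waste unless we say otherwise.
\item A \emph{reserve} agent has no bonds until it is used, and is used only once. We may thus give it whatever initial position turns out to be needed.
\end{itemize}

The \emph{force} on agent $i$ is $F(i)=\sum_{j\sim i}(\x(j)-\x(i))=d(i)v_i$. The forces in a component add up to zero. If a body has just one outside bond, then its members stay within $o(1)$ of each other. Summing their forces also shows that its moment changes by at most $2$ per step.

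\begin{proposition}\label{prop:safe}
Suppose that $\x=\x'+\x''$, where the forces of $\x'$ in the current graph satisfy $\sum_i|F(i)|\leq2\alpha$, and $|\x''(i)|\leq\beta$ for all $i$. If $\alpha+2\beta\leq1$, then no bond breaks as long as none is added.
\end{proposition}
\begin{proof}
Let both parts evolve under the averaging matrix $P$ of the current graph. The bound on $\x''$ persists. The forces of $\x'$ evolve by $F\mapsto P^\top F$, which does not increase $\sum_i|F(i)|$. The total length of the bonds of $\x'$ that cross a given point is the sum of the forces to the left of that point. It is therefore at most $\alpha$.
\end{proof}

To break bonds, we use the following manoeuvre. Let $k$ be a large constant, and let $p$ be an agent at position $x$ with at most two bonds. We \emph{fling} $p$ to the right by bonding it to $k$ agents near $x+0.3$ and, one step later, to $k^2$ agents near $x+1.25$. If these agents are within $\xi\leq\rho$ of the stated points when they are bonded, then the next two positions of $p$ are $x+0.3$ and $x+1.25$, up to an error of $\xi+O(1/k)$. We choose $k$ so that this is at most $\xi+\rho/100$. Flinging to the left is symmetric.

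Divide the line into \emph{cells} of length $\rho$. The \emph{inner cells} of $[a,b]$ are those contained in $[a+1/4,b-1/4]$.

\begin{proposition}\label{prop:ops}
Let $[a,b]$ have length $\ell$, where $K\leq\ell=O(\ell_0)$. Given enough dust in the inner cells, the following operations can be applied to components within $o(1)$ of $[a,b]$.
\begin{itemize}
\item[(i)] \emph{Pull.} Two bodies at distance at least $K$ are drawn towards a common point, and can be released at any time at which they are at least $10$ apart. Every step is $\epsilon$-non-trivial until their distance has dropped by a fraction $10\rho$.
\item[(ii)] \emph{Gather.} Any $r\geq1$ objects, each a body or the coil, are brought within $o(1)$ of a common point. Any waste and surplus dust can be brought there as well.
\item[(iii)] \emph{Sow.} Suppose that there are bodies of volume $V$ at $a$ and $b$, that $K^{15}\ell^2=o(V)$, and that the coil is within $o(1)$ of $a$. Then $K^5$ dust agents are added to each inner cell. The coil loses $O(K^5\ell)$ agents, and the bodies and the coil move by $o(1)$.
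\end{itemize}
Each operation changes the total moment of the bodies involved by $O(S\ell)$. It uses $O(1)$ dust agents from each inner cell, or $O(r)$ in (ii), and none from other cells.
\end{proposition}
\begin{proof}
(i) Mark equally spaced points between the bodies, with spacing $\sigma+o(1)$ where $\sigma=(1+\epsilon)/2$. Join the bodies by a path through one dust agent from the cell of each point. No bond breaks, by Proposition \ref{prop:safe} with $\alpha=\sigma+o(1)$ and $\beta=\rho$. The claim about non-trivial steps holds since $\sigma(1-10\rho)>\epsilon$. In the natural order of these agents, all neighbourhoods are intervals with non-decreasing endpoints, so the opinions stay in this order. We can therefore release the bodies by flinging each end of the path towards the other.

(ii) Join one dust agent from each inner cell into a path. Assign everything to be gathered to its nearest inner cell. For each cell, chain together the waste components and dust assigned to it, along with one further dust agent for each object assigned to it, and attach this chain to the path. Connect each object to its own further agent through another dust agent from the cell, which we call its handle. Let $\x'$ place every agent at the centre of its cell. Then Proposition \ref{prop:safe} applies with $\alpha=\rho$ and $\beta=0.26$, so everything converges to one point.

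Now fling all handles towards the middle of $[a,b]$. Their old neighbours move by less than $0.16$, so both old bonds of each handle break. What is left lies in an interval of length $0.16$, and no other old bond breaks. Each of its components has $\Omega(K)$ agents. The bodies and the coil have had only one agent displaced, and so they collapse again within $o(1)$ of the common point. For the component containing the waste, the same holds if we use sufficiently many agents in it, in particular whenever $r=O(1)$. This is the only case in which we use the statement about waste and dust.

(iii) Let $R=\lceil CK^5\ell\rceil$, where $C$ is a large constant. By flinging one agent of the coil, we cut off a subpath with $R$ agents. Extend this subpath by one dust agent from each inner cell, and attach its ends to the two bodies. As in (ii), no bond breaks.

The active energy is $O(\ell)$. By \eqref{eq:decrement}, within $O(R^3/\ell)=O(K^{15}\ell^2)$ steps there is a time when $\sum_iv_i^2\leq\ell^2/(20R^3)$. Up to this time the bodies move by $o(1)$. The signed lengths of the two bonds at a path agent $i$ differ by $3v_i$. By Cauchy-Schwarz, all signed lengths along the path are therefore within $\ell/R$ of each other, and so no bond is longer than $3/(CK^5)$. Thus every interval of length $\rho/100$ between the bodies contains at least $C\rho K^5/400$ path agents.

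For each inner cell in the left half of $[a,b]$, with centre $c$, choose $K^5$ path agents within $\rho/100$ of $c-0.2$. Fling both neighbours of each chosen agent to the right, using other path agents and $\xi=\rho/50$. Treat the right half symmetrically, and fling the two ends of the path inwards. All flings are simultaneous, and for large $C$ all agents involved can be taken to be distinct. After two steps, a chosen agent in the left half is at $c$ and its neighbours are at $c+1.05$, up to errors of $\rho/10$. It is then dust in the required cell. The bodies are released at the same time.

Finally, consider the moments. While the graph is constant, $\sum_id(i)\x(i)$ is conserved. Apart from the edges within bodies, the degrees add up to $O(S)$, and no agent is displaced by more than $O(\ell)$. Releasing a body changes its moment by $O(1)$.
\end{proof}

Breaking bonds costs energy. The next proposition supplies it by bonding a few reserve agents to very large bodies.

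\begin{proposition}\label{prop:recycle}
Suppose that there are four bodies of $M$ agents each within $o(1)$ of $\pm1$ and $\pm1.6$. Any set of light agents that lies within $o(1)$ of $0$ and has no outside bonds can be turned into a path. This uses $O(1)$ reserve agents, which stay attached to the four bodies, and moves these bodies by $O(1/M)$.
\end{proposition}
\begin{proof}
Suppose that one of the bodies is at $c+1$. Let $U$ be a set of light agents that lies, together with its neighbours, in $[c-0.7,c-0.5]$. For a large constant $k'$, bond $k'$ reserve agents at $c$ to all of $U$ and to all $M$ members of the body. In one step, $U$ moves into $[c-0.01,\,c-1/(2k'+2)]$, while the reserve agents move to $c+1-O(S/M)$. As $S/M=o(1)$, the new bonds to $U$ break at once. The members of the body continue to have identical neighbourhoods, and they move by $O(1/M)$. The mirror image of this move is also available.

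Properly colour the given agents with a bounded number of colours. Using the bodies at $\pm1.6$, move one colour class to about $0.6$ and, simultaneously, all the other agents to about $-0.6$. This breaks all bonds of that class. Using the bodies at $\mp1$, move both sets back into $[-0.02,0.02]$. When this has been done for every colour, no bonds remain, and we may add those of a path.
\end{proof}

We can now describe the initial configuration. There are seven \emph{service bodies} of $M$ agents each: the four from Proposition \ref{prop:recycle}, a body $D$ at $0$, and bodies $A$ and $B$ at $-\ell_0$ and $3\ell_0$. The remaining bodies are divided into levels. There are two bodies of level $0$, at $\ell_0$ and $2\ell_0$, and $K+1$ bodies of each level $1,\dots,h$. A body of level $i$ has $\lceil M(K\log K)^{-i/2}\rceil$ agents. Denote its volume by $V_i$, and put
\[
\ell_i=\ell_0(10K)^{-i},\qquad q_i=\rho V_i\ell_i.
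\]
The \emph{$i$-luggage} consists of the coil and all bodies of level greater than $i$. These bodies have total volume $W_i=O(V_i/\log K)$. Initially, each cell between $A$ and $B$ contains $K^5$ dust agents, all other light agents are in the coil, and the $0$-luggage is at $\ell_0$.

Suppose that the $i$-luggage is at a body $X$ of level $i$. Here and below, ``at'' allows an error of $o(1)$. A \emph{refill} consists of the following operations in $[A,B]$.
\begin{enumerate}
\item Declare the coil to be waste. Gather $D$ with all waste, and with all dust in excess of $(h+2)K^5$ agents per inner cell. Note that $r=1$ here.
\item Turn the gathered light agents into a new coil by Proposition \ref{prop:recycle}.
\item Gather the coil with $A$, and sow $[A,B]$.
\item Return $D$ to $0$ by a pull towards $A$ or $B$.
\item Gather $X$ with the $i$-luggage, including the new coil.
\end{enumerate}
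Afterwards, all but $O(K^5\ell_0)=o(S)$ light agents are in the coil. A refill moves $A$ and $B$ by $o(1)$, and it changes the total moment of $X$ and its luggage by $O(S\ell_0)$.

\begin{proposition}\label{prop:transfer}
Let $X<Y$ be bodies of level $i$ at distance between $0.9\ell_i$ and $1.1\ell_i$, with the $i$-luggage at $X$, and let $q_i/2\leq q\leq2q_i$. Provided that dust and refills are available, there is a sequence of operations, called a \emph{transfer of level $i$}, that
\begin{itemize}
\item[(a)] increases the moment of $X$ by $q+o(q_i)$ and leaves the $i$-luggage at $Y$,
\item[(b)] changes the total moment of $X$, $Y$ and the luggage by $o(q_i/K)$,
\item[(c)] keeps these bodies within $o(\ell_i)$ of the original interval $[X,Y]$, and moves no other bodies except service bodies,
\item[(d)] contains $\Omega(K^{h-i}q_i)$ $\epsilon$-non-trivial steps.
\end{itemize}
\end{proposition}
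\begin{proof}
We use downward induction on $i$. A transfer starts with a refill if the coil has fewer than $S/2$ agents. As $S\ell_0=K^{-11+o(1)}q_h$, this moves $X$ by $o(\ell_i)$. We then sow $[X,Y]$, which is allowed since $K^{15}\ell_i^2=o(V_i)$. All pulls and gatherings below take place in this interval.

If $i=h$, we pull $X$ and $Y$ together until the moment of $X$ has increased by $q$, and then gather the coil with $Y$. The pull lasts for at least $q/2$ steps. It reduces the distance by at most $(4\rho+o(1))\ell_h$, so all these steps are $\epsilon$-non-trivial.

Now let $i<h$. Write $V'$, $\ell'$ and $q'$ for $V_{i+1}$, $\ell_{i+1}$ and $q_{i+1}$, and let $C_0,\dots,C_K$ be the bodies of level $i+1$. Pull $C_0$ one third of the way towards $Y$, and gather it with the $(i+1)$-luggage. Call the resulting position $p_0$. For $1\leq j\leq K$, pull $C_j$ towards $Y$ until it reaches $p_j=p_0+j\ell'$. Since $W_i=o(V_i)$, these pulls move $Y$ by $o(\ell_i)$. Define
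\[
U_j=V'\sum_{r=0}^j(C_r-p_r),\qquad\theta=W_{i+1}\ell'=o(q').
\]
Thus $\theta$ is the change in moment when the $(i+1)$-luggage is moved a distance $\ell'$. We now perform $\lceil q/q'\rceil$ rounds, each consisting of four stages.
\begin{enumerate}
\item Pull $C_0$ towards $X$ until $U_0$ reaches $-q'$, and gather $C_0$ with the $(i+1)$-luggage.
\item For $j=1,\dots,K$, perform a transfer of level $i+1$ on $C_{j-1}$ and $C_j$, with its parameter chosen so that $U_{j-1}$ becomes $-j\theta+o(q')$.
\item Pull $C_K$ towards $Y$ until $U_K$ reaches $-K\theta$.
\item For $j=K-1,\dots,0$, gather $C_j$ with the $(i+1)$-luggage.
\end{enumerate}
After the last round, we gather $Y$ with the $i$-luggage.

We first verify (b), which only requires counting. A transfer of level $i$ contains $O(K^{j-i}q_i/q_j)$ transfers of each level $j\geq i$. The total length of their intervals is therefore
\begin{equation}\label{eq:length}
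\Lambda_i=O(K^hq_i/V_h)\leq q_iK^{-10+o(1)}/M.
\end{equation}
Not counting refills and subordinate transfers, each transfer consists of at most $K^4$ operations. By Proposition \ref{prop:ops}, all of these together change the total moment by $O(K^4S\Lambda_i)\leq q_iK^{-7+o(1)}$. The coil loses $O(K^5\Lambda_i)$ agents, so there are $O(1+K^5\Lambda_i/S)$ refills. They change the total moment by $O(S\ell_0+K^5\ell_0\Lambda_i)\leq q_iK^{-11+o(1)}$. The same count applies when $i=h$, and (b) follows.

Next, we show that every round starts with the $(i+1)$-luggage at $C_0$ and $U_j=o(q')$ for all $j$. This holds for the first round. By (b) and Proposition \ref{prop:ops}, the total failure of conservation of moment within a round is $o(q')$, so we may ignore it.

Stage 1 increases the moment of $X$ by $q'+o(q')$. During the first $j-1$ transfers of stage 2, the luggage travels from within $O(\ell')$ of $p_0$ to within $O(\ell')$ of $p_{j-1}$. In doing so, it exchanges moment only with $C_0,\dots,C_{j-1}$. Just before the $j$:th transfer we thus have $U_{j-1}=-q'-j\theta+o(q')$, so the required parameter is $q'+o(q')$. At this point $C_{j-1}$ is at $p_{j-1}-(\rho+o(1))\ell'$ and $C_j$ is at $p_j+o(\ell')$, so the induction hypothesis applies. In the same way, stage 3 decreases the moment of $Y$ by $q'+o(q')$.

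We now have $U_j=-j\theta+o(q')$ for all $j$. In stage 4, the gatherings with $C_j,\dots,C_0$ increase $U_j$ by $j\theta+O(\theta)$, and the other gatherings do not affect it. Hence $U_j=o(q')$ again. These errors do not accumulate, since stages 2 and 3 reset every $U_j$ to a prescribed value.

Summing over the rounds gives (a) and (c). There are $\Omega(Kq_i/q')$ transfers of level $i+1$, and (d) follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Perform one transfer of level $0$ with $q=q_0$. We must check that dust and refills are available throughout.

Not counting refills and subordinate transfers, a transfer has at most $K^4$ operations, each involving $O(K)$ objects. In fact it has $O(K^3\log K)$ operations, so it uses $o(K^5)$ dust agents from each inner cell of its interval. These have been supplied by its initial sowing. A refill likewise sows more than it uses. Apart from this, we only need to borrow $O(1)$ agents per cell before each sowing, and the initial dust suffices for that. At most $h+1$ transfers are in progress at any time, so the removal of surplus dust in a refill is harmless.

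By \eqref{eq:length}, the total number of refills is $O(1+K^5\Lambda_0/S)\leq K^{-4+o(1)}\ell_0$. Thus $A$ and $B$ move by $o(\ell_0)$ in total, the four bodies in Proposition \ref{prop:recycle} move by $o(1)$, and we need $o(M)$ reserve agents.

The number of agents is $O(M\sqrt K)$, which is at most $K^{2h+11}$ for large $K$. The number of $\epsilon$-non-trivial steps is $\Omega(K^hq_0)=\Omega(K^{7h+22})$. As $N_1(n,\epsilon)$ is non-decreasing in $n$, we obtain
\[
N_1(n,\epsilon)=\Omega\left(n^{(7h+22)/(2h+11)}\right)
\]
for every fixed $h$. The exponent tends to $7/2$ as $h\to\infty$.
\end{proof}

\begin{remark}
For large $h$, the steps counted in (d) are spent by a dumbbell with about $n^{3/4}$ agents at each end and about $n^{1/2}$ in between. In such a step, $Q_t$ is about $n^{-3/2}$ and $\Gamma_t(\Psi*\mu_t)$ is at least about $n^{3/2}$. The construction thus essentially exhausts both of the budgets used in Section 2. In particular, any proof of a cubic bound for the classical model must use more than (F1) and (F2), even on the line. We have not determined the exponent for a fixed social network.
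\end{remark}

\end{document}
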